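# A short proof of the asymptotic expansion of the *k* nearest neighbor risk

Claude

*Autonomous unpublished manuscript*

Snapp and Venkatesh showed that, for smooth classification problems in $\mathbb R^n$, the risk of the $k$ nearest neighbor classifier with $m$ reference points has an asymptotic expansion in powers of $m^{-1/n}$, uniformly in the exponent $p$ of a weighted $L^p$-metric. Their theorem is proved here by one dilation and one application of Taylor's theorem in a single variable. The argument works for every norm, and the uniformity in $p$ needs no separate estimate.

*Key words and phrases.* $k$ nearest neighbor classifier, finite-sample risk, asymptotic expansions, Taylor's theorem.

## 1. Introduction

The $k$ nearest neighbor classifier labels a point of $\mathbb R^n$ by a vote among the $k$ closest members of a labeled sample of size $m$. Cover and Hart [2] found the limit $R_\infty$ of its error probability $R_m$. For smooth problems, Snapp and Venkatesh [9] refined this limit to the expansion

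$$R_m=R_\infty+\sum_{j=2}^{N}c_j m^{-j/n}+O(m^{-(N+1)/n}).\tag{1}$$

We give a short, self-contained proof of their theorem. The $k$ neighbors lie at distances of order $h=m^{-1/n}$ from the test point. When their displacements are measured in units of $h$, the integrand in the exact formula for $R_m-R_\infty$ becomes a smooth function of $h$, up to and including $h=0$. We expand this function by Taylor's theorem and integrate. The constant term is zero because $R_\infty$ has been subtracted, and the linear term integrates to zero because it is odd.

The proof in [9], which builds on the two-class Euclidean case with $k=1$ in [8], is the only earlier proof of the full theorem known to us. It expands $k-1$ nested integrals recursively, using $L^p$ spherical coordinates, and then follows the method of Fulks and Sather [4] (see also [5]). The exponent is enclosed between two polynomials and taken as a new variable, a series is inverted, and Watson's lemma is applied. A related computation of mean neighbor distances by Percus and Martin [7] also inverts a series, and leads to ratios of gamma functions that must in turn be expanded. The present proof needs none of these steps, and it evaluates no integral explicitly.

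Several ingredients are borrowed. The exact risk integral and its division into distant, boundary and interior parts come from [9]. Expanding the integrand of a Laplace integral directly is a classical device; see de Bruijn [3, Section 4.4] and López and Pagola [6]. In their study of matching estimators, Abadie and Imbens [1] rescaled the displacement to a single neighbor and used symmetry to remove the first-order bias. Viel, Truquet and Yamane [10] extend that analysis of the $m^{-2/n}$ term. Our contribution is to rescale all $k$ neighbors together, before any integration, so that a single estimate yields every order of (1).

Sections 2 and 3 define the classifier and derive the risk integral. Section 4 states the theorem, and Section 5 concludes. Appendix A contains two lemmas, from which Appendix B deduces the theorem.

## 2. The *k* nearest neighbor classifier

Let $\mathbb L=\{1,\dots,C\}$ be the set of classes. Distances are measured in the norm $\|v\|=\|Av\|_p$, where $A$ is a nonsingular matrix and $1\le p\le\infty$. Write $|v|$ for the Euclidean norm. Since $\|\cdot\|_\infty\le\|\cdot\|_p\le\|\cdot\|_1$, there is a number $\kappa\ge1$, depending on $A$ but not on $p$, such that

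$$\kappa^{-1}|v|\le\|v\|\le\kappa|v|,\qquad v\in\mathbb R^n.\tag{2}$$

From now on $\|\cdot\|$ may be any norm satisfying (2). We put $B(r,x)=\{x':\|x'-x\|\le r\}$ and let $V$ be the volume of $B(1,0)$.

As in [9], a *deterministic* classifier is specified by disjoint sets $\mathscr L_1,\dots,\mathscr L_C\subset\mathbb L^k$. It lists the labels $\mathbf l=(l^1,\dots,l^k)$ of the $k$ nearest reference points in order of increasing distance, and returns class $l$ when $\mathbf l\in\mathscr L_l$. This covers majority voting with any deterministic treatment of tied votes, including one that uses the order of the neighbors.

## 3. The finite-sample risk

Class $l$ has prior probability $P_l$ and density $f_l$. Let $f=\sum_lP_lf_l$ and $S=\{f>0\}$. The posterior probabilities are $\hat P_l=P_lf_l/f$ on $S$, and we set them to zero elsewhere. The labeled test point and the $m\ge k$ labeled reference points are drawn independently from this model. The risk $R_m$ is the probability that the classifier fails to return the label of the test point.

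Given all the positions, the labels are independent and follow the posterior probabilities. Suppose that the test point is at $x$ and its ordered neighbors are at $x+y^1,\dots,x+y^k$, and write $\mathbf y=(y^1,\dots,y^k)$. The conditional probability of error is then

$$q(x,\mathbf y)=\sum_{l=1}^C\sum_{\mathbf l\notin\mathscr L_l}\hat P_l(x)\prod_{i=1}^k\hat P_{l^i}(x+y^i).$$

Thus $R_m=\mathbb E\,q(X,\mathbf Y)$, where $X$ is the test point and $\mathbf Y$ is the list of displacements. The Cover–Hart risk is $R_\infty=\mathbb E\,q(X,\mathbf 0)$, and we take this as its definition.

Spheres of a norm have Lebesgue measure zero, so almost surely no distances are tied and $\mathbf Y$ lies in the cone

$$W=\{\mathbf y:0<\|y^1\|<\dots<\|y^k\|\}.$$

Let $\psi(r,x)=\int_{B(r,x)}f$. The ordered neighbors can be chosen from the sample in $(m)_k=m(m-1)\cdots(m-k+1)$ ways, and the other $m-k$ points must avoid $B(\|y^k\|,x)$. Hence the density of $(X,\mathbf Y)$ on $S\times W$ is

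$$(m)_k\,\bigl(1-\psi(\|y^k\|,x)\bigr)^{m-k}f(x)\prod_{i=1}^kf(x+y^i).$$

Integrating $q(x,\mathbf y)-q(x,\mathbf 0)$ against this density gives

$$R_m-R_\infty=(m)_k\int_S\int_W g(x,\mathbf y)\bigl(1-\psi(\|y^k\|,x)\bigr)^{m-k}\,d\mathbf y\,dx,\tag{3}$$

where

$$\begin{aligned}
g(x,\mathbf y)&=\bigl(q(x,\mathbf y)-q(x,\mathbf 0)\bigr)f(x)\prod_{i=1}^kf(x+y^i)\\
&=\sum_{l=1}^C\sum_{\mathbf l\notin\mathscr L_l}P_lf_l(x)\left[\prod_{i=1}^kP_{l^i}f_{l^i}(x+y^i)-\prod_{i=1}^k\hat P_{l^i}(x)f(x+y^i)\right].
\end{aligned}\tag{4}$$

The first line shows that $g(x,\mathbf 0)=0$ and $\iint|g|\le1$. The second shows that $g$ is a polynomial in the values $f_l(x+y^i)$, with coefficients that depend only on $x$.

## 4. Main results

We work under the hypotheses of [9].

**Conditions.**

- **C1.** For some integer $N\ge2$, each $f_l$ is continuous on $S$ and has bounded partial derivatives of orders $0,\dots,N+1$ in the interior $S^\circ$.
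- **C2.** The set $S$ is compact, and $f\ge f_*$ on $S$ for some $f_*>0$.
- **C3.** There is a $t_0>0$ such that, at each point of $S$ within distance $t_0$ of $\partial S$, exactly one of $f_1,\dots,f_C$ is nonzero.

By (2), the choice of norm in C3 affects only the value of $t_0$, and we use the Euclidean one. The surviving class may differ from one part of the boundary to another. No regularity of $\partial S$ is assumed.

**Main Theorem** (Snapp and Venkatesh [9]). *Assume C1–C3, and fix a deterministic $k$ nearest neighbor classifier. For each norm satisfying (2) there are numbers $c_2,\dots,c_N$, independent of $m$, such that*

$$\Bigl|R_m-R_\infty-\sum_{j=2}^Nc_jm^{-j/n}\Bigr|\le Km^{-(N+1)/n},\qquad m\ge k,$$

*and $|c_j|\le K$. One constant $K$ serves for all norms satisfying (2). In particular, for fixed $A$ the expansion is uniform in $1\le p\le\infty$.*

**Remark 1.** The coefficients of an asymptotic expansion are unique. They are therefore determined by the problem, the classifier and the norm, and they do not depend on $N$. If C1 holds for every $N$, we obtain a complete asymptotic series.

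**Remark 2.** The proof also gives a formula for $c_2$. Let $\Sigma=V^{-1}\int_{\|v\|\le1}vv^{\top}dv$. Writing $f''$ for the Hessian of $f$, put

$$H_i=\sum_{l=1}^C\sum_{\mathbf l\notin\mathscr L_l}\hat P_l\,\Bigl(\prod_{j\ne i}\hat P_{l^j}\Bigr)\bigl(P_{l^i}f_{l^i}''-\hat P_{l^i}f''\bigr).$$

We show in Appendix B that

$$c_2=\frac{n+2}{2n}\,V^{-2/n}\sum_{i=1}^k\frac{\Gamma(i+2/n)}{\Gamma(i)}\int_{S^\circ}f^{-2/n}\operatorname{tr}(\Sigma H_i)\,dx.\tag{5}$$

The same gamma weights appear in the bias of matching estimators [1, 10]. If the classifier ignores the order of the neighbors, the $H_i$ coincide and the sum telescopes, leaving

$$c_2=\frac{\Gamma(k+1+2/n)}{2\,\Gamma(k)}\,V^{-2/n}\int_{S^\circ}f^{-2/n}\operatorname{tr}(\Sigma H_k)\,dx.$$

Inserting the volume and second moments of the weighted $L^p$-ball gives formula (11) of [9].

**Remark 3.** Compactness of $S$ is a standing convention in [9]. It can be dropped when a single class occupies the whole boundary layer, as we note at the end of Appendix B.

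## 5. Conclusion

The expansion (1) is an integrated Taylor expansion in the length scale $m^{-1/n}$. Condition C1 supplies the derivatives, C2 makes the remainder integrable, and C3 removes the boundary. The shape of the unit ball affects the coefficients, but it enters the estimates only through $\kappa$. The constants do depend on $k$, which is fixed throughout, as it is in [9].

## APPENDIX A

**Lemmas.** We assume C1–C3. A *constant*, including one implied by $O(\cdot)$, may depend on the classification problem, $N$, $k$ and $\kappa$. It does not depend on $m$, on the variables of integration, or on the particular norm satisfying (2).

**Lemma 1.** *There are constants $t>0$ and $0<\beta<1$, and an open set $T\subset S$, such that:*

(a) *if $x\in T$, then $B(t,x)\subset S^\circ$ and $\psi(t,x)\le1/2$;*

(b) *if $x\in S\setminus T$, then each $\hat P_l$ is constant on $S\cap B(t,x)$;*

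(c) *$\psi(t,x)\ge\beta$ for almost every $x\in S$.*

**Proof.** The posteriors are uniformly continuous on $S$, and $f$ is bounded. Choose $0<\delta<t_0/2$ so small that each $\hat P_l$ changes by less than $1$ between points of $S$ at Euclidean distance at most $\delta$, and every Euclidean ball of radius $\delta$ has probability at most $1/2$. Put $t=\delta/\kappa$, so that $B(t,x)$ lies in the closed Euclidean $\delta$-ball about $x$. Let $T$ consist of the points of $S$ at Euclidean distance more than $\delta$ from $\partial S$. Then (a) holds.

If $x\in S\setminus T$, every point of $S\cap B(t,x)$ is within $2\delta<t_0$ of $\partial S$. By C3 the posteriors at such a point are $0$ or $1$. They differ by less than $1$ from those at $x$, which proves (b).

For (c), cut $S$ into finitely many Borel pieces of Euclidean diameter at most $t/\kappa$, and let $\beta$ be half the smallest positive probability of a piece. Almost every $x\in S$ belongs to a piece of positive probability, and $B(t,x)$ contains that piece. □

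For $x\in T$, $\mathbf u\in W$ and $h>0$, write $\rho=\|u^k\|$ and define

$$F(h,x,\mathbf u)=\begin{cases}g(x,h\mathbf u)\bigl(1-\psi(h\rho,x)\bigr)^{h^{-n}-k},&h\rho\le t,\\[2pt]0,&h\rho>t.\end{cases}$$

**Lemma 2.** *There are constants $K,\gamma>0$ and continuous functions $F_1,\dots,F_N$ on $T\times W$, with $F_1$ odd in $\mathbf u$, such that for all $h>0$,*

$$|F_j|\le Ke^{-\gamma\rho^n},\qquad\Bigl|F-\sum_{j=1}^NF_jh^j\Bigr|\le Kh^{N+1}e^{-\gamma\rho^n}.\tag{6}$$

**Proof.** Fix $x$ and $\mathbf u$, and hence $\rho$, and use $r=h\rho$ as the variable. For $0\le r\le t$,

$$\psi(r,x)=r^nw(r),\qquad\text{where }w(r)=\int_{\|v\|\le1}f(x+rv)\,dv.$$

The function $\lambda(s)=-s^{-1}\ln(1-s)=1+s/2+s^2/3+\cdots$ is smooth and at least $1$ on $[0,1/2]$. By Lemma 1(a) we may define

$$a(r)=w(r)\,\lambda\bigl(r^nw(r)\bigr),\qquad G(r)=g(x,r\mathbf u/\rho)\,\bigl(1-r^nw(r)\bigr)^{-k}.$$

Since $1-\psi(r,x)=e^{-r^na(r)}$ and $h^{-n}r^n=\rho^n$, we have $F=\Phi(r)$ for $0<r\le t$, where

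$$\Phi(r)=G(r)\,e^{-\rho^na(r)}.\tag{7}$$

Moreover $a\ge w\ge2\gamma$, with $\gamma=\tfrac12f_*\operatorname{vol}\{v:|v|\le1/\kappa\}$.

By C1, (2) and Lemma 1(a), the functions $r\mapsto f_l(x+rv)$ with $\|v\|\le1$ have derivatives of orders $0,\dots,N+1$ bounded by a constant on $[0,t]$. Here and below, the bound of order $N+1$ means a Lipschitz bound on the $N$th derivative, which is all that Taylor's theorem requires. The same property passes to $w$ by integration over the unit ball, whose volume is bounded by (2). It then passes to $a$ and $G$ by the product and chain rules, in view of (4) and $\|u^i/\rho\|\le1$. Each differentiation of (7) brings down at most one factor $\rho^n$. Hence, for a constant $K_1$,

$$|\Phi^{(j)}(r)|\le M:=K_1(1+\rho^n)^{N+1}e^{-2\gamma\rho^n},\qquad0\le j\le N+1,\quad0\le r\le t.$$

Set $F_j=\rho^j\Phi^{(j)}(0)/j!$ for $1\le j\le N$. These functions involve derivatives of the densities of order at most $N$, so they are continuous in $(x,\mathbf u)$. Because $\Phi(0)=g(x,\mathbf 0)=0$, the sum $\sum_{j=1}^NF_jh^j$ is the Taylor polynomial of $\Phi$ of degree $N$, evaluated at $r$.

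If $r\le t$, this polynomial differs from $F$ by at most $Mr^{N+1}$. If $r>t$, then $F=0$ and the difference is at most

$$M\sum_{j=1}^Nr^j\le Mr^{N+1}\sum_{j=1}^Nt^{-j}.$$

Now $r^{N+1}=h^{N+1}\rho^{N+1}$, and $\rho^jM=O(e^{-\gamma\rho^n})$ for $0\le j\le N+1$. This proves (6).

Finally, $G(0)=0$ and $a(0)=Vf(x)$, so

$$F_1=\bigl(\mathbf u\cdot\nabla_{\mathbf y}g(x,\mathbf 0)\bigr)\,e^{-Vf(x)\rho^n},$$

which is odd in $\mathbf u$. □

## APPENDIX B

**Proof of the Main Theorem.** By Lemma 1(c) and $\iint|g|\le1$, the region $\|y^k\|>t$ contributes at most $m^k(1-\beta)^{m-k}$ in absolute value to (3). If $\|y^k\|\le t$ and $x\notin T$, then $g(x,\mathbf y)=0$. Indeed, either some $f(x+y^i)$ vanishes, or $q(x,\mathbf y)=q(x,\mathbf 0)$ by Lemma 1(b).

In the remaining region put $h=m^{-1/n}$ and $\mathbf y=h\mathbf u$. This dilation preserves $W$ and has Jacobian $h^{nk}=m^{-k}$. Therefore

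$$R_m-R_\infty=\frac{(m)_k}{m^k}\iint_{T\times W}F(h,x,\mathbf u)\,d\mathbf u\,dx+O(h^{N+1}).$$

The set $T$ has finite volume, and $|\mathbf u|\le\kappa\sqrt k\,\rho$ on $W$. Thus $\iint_{T\times W}e^{-\gamma\rho^n}$ is bounded by a constant. By Lemma 2, so are the numbers $b_j=\iint_{T\times W}F_j$. Also $b_1=0$, since $F_1$ is odd and $W=-W$. Integrating (6), we obtain

$$R_m-R_\infty=\Bigl(\prod_{i=1}^{k-1}(1-ih^n)\Bigr)\sum_{j=2}^Nb_jh^j+O(h^{N+1}).$$

Let $c_j$ be the coefficient of $h^j$ in the polynomial on the right, and absorb the terms of degree greater than $N$ into the remainder. This gives (1). Every constant depends on the norm only through $\kappa$, which is the asserted uniformity. □

The proof of the theorem is complete. The two notes that follow justify Remarks 2 and 3.

**Evaluation of $c_2$.** We have $c_2=b_2$. Both $W$ and $\rho$ are unchanged when a single $u^i$ changes sign, so terms of $F_2$ that are odd in some $u^i$ integrate to zero. By (4) and (7), what remains of $F_2$ is

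$$\tfrac12\,f^ke^{-Vf\rho^n}\sum_{i=1}^k(u^i)^{\top}H_i\,u^i,$$

with $f$ and $H_i$ evaluated at $x$.

The integrals of $1$ and $vv^{\top}$ over $\{\|v\|\le s\}$ are $Vs^n$ and $Vs^{n+2}\Sigma$. In an integral against a function of $\|v\|$, we may therefore replace $vv^{\top}$ by $(1+2/n)\|v\|^2\Sigma$. Passing to the variables $z_j=Vf\|u^j\|^n$ gives

$$f^k\int_Wu^i(u^i)^{\top}e^{-Vf\rho^n}d\mathbf u=\frac{n+2}{n}(Vf)^{-2/n}\,\Sigma\int_{0<z_1<\dots<z_k}z_i^{2/n}e^{-z_k}\,d\mathbf z.$$

The last integral equals $\Gamma(i+2/n)/\Gamma(i)$. By Lemma 1(b), the posteriors are constant near each point of $S^\circ\setminus T$, so $H_i=0$ there. The integral over $T$ may thus be extended to $S^\circ$, and (5) follows.

**Noncompact supports.** Suppose that one class occupies the whole boundary layer, and omit compactness from C2. The set $S$ still has volume at most $1/f_*$, and parts (a) and (b) of Lemma 1 hold without appeal to uniform continuity.

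Part (c) was used only to bound $\psi(s,x)$ from below when $s=\|y^k\|>t$ and $g(x,\mathbf y)\ne0$. In that case one of the points $x,x+y^1,\dots,x+y^k$, say $x'$, lies in $S$ outside the boundary layer, and hence in $T$. The ball of radius $t/2$ centered at $x'+\frac{t}{2s}(x-x')$ lies both in $B(s,x)$ and in $B(t,x')\subset S$. So $\psi(s,x)\ge f_*V(t/2)^n\ge2\gamma(t/2)^n$, and this constant replaces $\beta$.
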